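# Interpolation-based Q-learning without Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Szepesvári and Smart (2004) proved that Q-learning with a non-expansive interpolator converges with probability one when rewards are discounted and the sampled states form a positive Harris chain. We remove the discounting and determine exactly what must take its place. Let the learning rates decay with exponent $\omega\in(1/2,1]$. The iterates converge to a single solution of the Bellman-type equation, in every problem where a solution exists, if and only if $\omega>2/3$ and the chain's stationary waiting time for a regeneration has finite Rényi entropy of order $2-1/\omega$. For the original rates, $\omega=1$, this says that the regeneration time satisfies $E[\tau\log\tau]<\infty$. Sufficiency is proved for stochastic approximation of non-expansions in any norm, where the closest result for Markov noise needs a finite chain and $\omega>4/5$. We deduce convergent algorithms for the average reward and total reward criteria.

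## 1. Introduction

Convergence proofs for value backups with local function approximation usually rest on one mechanism. The Bellman operator contracts, the approximator does not expand, and so old errors are forgotten. Without discounting this mechanism is lost. The Bellman equation may have a continuum of solutions, and errors can accumulate along it forever.

We study this situation for interpolation-based Q-learning (Szepesvári & Smart, 2004). The learner observes states $X_t$, actions $A_t$ and rewards $R_t$, $t=1,2,\dots$. A function approximator $F$ turns a vector $\theta\in\mathbb R^n$ into a function $F_\theta$ of the state and the action. From an arbitrary fixed initial vector, the update is

$$\theta_{t+1,i}=\theta_{ti}+\alpha_{ti}\,s_i(X_t,A_t)\Big(R_t+\gamma\max_bF_{\theta_t}(X_{t+1},b)-\theta_{ti}\Big),\tag{1}$$

where $s_i\ge0$ is the spatial smoother of component $i$. The learning rates are

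$$\alpha_{ti}=n_{ti}^{-\omega},\qquad n_{ti}=1+\sum_{u\le t}c_i(X_u,A_u),\qquad 1/2<\omega\le1 .\tag{2}$$

The original algorithm has $\omega=1$, with $c_i$ the indicator of $\{s_i>0\}$. Taking $c_i=1$ gives a global clock.

The main theorem of Szepesvári and Smart gives convergence with probability one (w.p.1) when $\gamma<1$, $F$ is an interpolative non-expansion, and a fixed sampling policy makes $(X_t)$ an aperiodic positive Harris chain.

Our main result, Theorem 4.2, covers every $F$ whose Lipschitz constant $\Lambda$ satisfies $\gamma\Lambda\le1$, and so every non-expansion at $\gamma=1$. It needs no contraction in any norm, no monotonicity, no uniqueness of the solution and no prior bound on the iterates. For each positive Harris chain and each $\omega$ it gives a necessary and sufficient condition for convergence. When the condition fails, a linear interpolator with two parameters already diverges w.p.1. Section 5 applies the result to average and total rewards.

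## 2. Definitions

We write $\|\cdot\|$ for the sup-norm, $\chi$ for indicators and $\mathbf 1$ for the all-ones vector. The constant $C$ may change from line to line but does not depend on the time. The relation $x\asymp y$ means $x/C\le y\le Cx$. Put

$$\lambda_t=t^{-\omega},\qquad \ell_t=\lceil t^\omega\rceil .$$

Let $(X_t)$ be a positive Harris chain on a standard Borel space $\mathcal X$, Markov with respect to a filtration $(\mathcal F_t)$. Its kernel is $P_\pi$ and its invariant law is $\mu_X$. It may be periodic, and its initial law is arbitrary.

Such a chain obeys the strong law for bounded functions. There are also a set $D$ with $\mu_X(D)>0$, an integer $m\ge1$, a number $\epsilon_0>0$ and a probability measure $\nu$ such that $P_\pi^m(x,\cdot)\ge\epsilon_0\nu$ for all $x\in D$ (Meyn & Tweedie, 1993, Theorems 17.1.7 and 5.2.2).

We use the regeneration construction of Athreya and Ney (1978) and Nummelin (1978), in the retrospective form of Mykland et al. (1995). Call $t$ a *trial* if $X_t\in D$ and none of the previous $m-1$ times is a trial. At time $t+m$, using independent randomness, declare the trial a success with probability
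$$\epsilon_0\,\frac{d\nu}{dP_\pi^m(X_t,\cdot)}(X_{t+m}).$$
In that case $t+m$ is a *regeneration time*. Given the history up to a trial, it succeeds with probability $\epsilon_0$, and given success $X_{t+m}$ has law $\nu$.

Let $\sigma_1<\sigma_2<\cdots$ be the regeneration times. Cycle $j$ is the path on $[\sigma_j,\sigma_{j+1})$, and $\tau_j\geq m$ is its length. Let $\mathcal K_j$ be generated by $\sigma_j$ and the whole history up to time $\sigma_j-m$. The construction has three standard properties.

- **(R1)** The chain from $\sigma_j$ on, with its regenerations, is independent of $\mathcal K_j$, and its law does not depend on $j$. Cycle $j$ is $\mathcal K_{j+2}$-measurable. Thus the cycles are 1-dependent and the $\tau_j$ are i.i.d.
- **(R2)** The number $G_j$ of visits to $D$ in cycle $j$ is at most $m$ times a geometric variable.
- **(R3)** The mean $\bar\tau=E\tau_1$ is finite, and the sum of a bounded $f$ over a cycle has mean $\bar\tau\int f\,d\mu_X$.

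Property (R3) follows by comparing the strong laws for the chain and for its cycles.

We also use three classical results.

- *Davis (1970).* Martingale differences satisfy $E\max_l|\sum_{j\le l}Y_j|\le C\,E(\sum_jY_j^2)^{1/2}$.
- *Marcinkiewicz–Zygmund* (see Chow & Teicher, 1997). Independent centered variables satisfy $E(\sum_jY_j^2)^{1/2}\le C\,E|\sum_jY_j|$.
- *Ishikawa (1976).* Let $\Gamma$ be a non-expansion of a Banach space, and let $y_{t+1}=(1-\beta_t)y_t+\beta_t\Gamma y_t$ with $0\le\beta_t\le1/2$ and $\sum\beta_t=\infty$. If $(y_t)$ is bounded, then $\Gamma y_t-y_t\to0$.

## 3. Admissible Learning Rates

Write $p_k=P(\tau_1\ge k)$ for $k\ge1$.

**Definition 3.1.** *The exponent $\omega$ is* admissible *for the chain if either*
$$\omega=1\ \text{ and }\ \sum_kp_k\log(1/p_k)<\infty,\qquad\text{or}\qquad \tfrac23<\omega<1\ \text{ and }\ \sum_kp_k^{\,2-1/\omega}<\infty .$$

The numbers $p_k/\bar\tau$ form the stationary law of the waiting time for the next regeneration. The two series conditions say that this law has finite Rényi entropy of order $2-1/\omega$. Theorem 4.2 will show that admissibility does not depend on the choice of $D,m,\epsilon_0,\nu$.

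For $\omega=1$ the condition is equivalent to $E[\tau_1\log\tau_1]<\infty$, because
$$p_k\log(k/\bar\tau)\le p_k\log(1/p_k)\le2p_k\log k+k^{-2}.$$

For finite or uniformly ergodic chains, $\omega$ is admissible exactly when $\omega>2/3$. If $p_k\asymp k^{-u}$ with $u>1$, the condition is $\omega>\max\{2/3,\,u/(2u-1)\}$. If $p_k\asymp1/(k\log^2(k+1))$, no exponent is admissible.

The proofs use admissibility through the function
$$\Phi(N)=E\big(\tau_1^2+\dots+\tau_N^2\big)^{1/2},$$
which is nondecreasing, subadditive and at least $\sqrt N$.

**Proposition 3.2.** *(i) For all $N$, $\sum_k\min(k,N)\,p_k\le2\bar\tau\,\Phi(N)$. (ii) The exponent $\omega$ is admissible if and only if*
$$\sum_t\lambda_t^2\,\Phi(\ell_t)<\infty .\tag{3}$$

*Proof.* We first show that
$$\tfrac12\sum_k\min(1,Np_k)\le\Phi(N)\le\sum_k\min\big(\sqrt{Np_k},\,Np_k\big).\tag{4}$$
The lower bound follows from $\Phi(N)\ge E\max_{j\le N}\tau_j=\sum_k(1-(1-p_k)^N)$. For the upper bound write $\tau_j=\sum_k\chi(\tau_j\ge k)$. The Euclidean triangle inequality gives $\Phi(N)\le\sum_kE\sqrt{B_k}$, where $B_k$ is binomial with parameters $N,p_k$. Finally, $E\sqrt{B_k}\le\min(\sqrt{EB_k},EB_k)$.

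Since $kp_k\le\bar\tau$, we have $\min(k,N)p_k\le\bar\tau\min(1,Np_k)$. This proves (i).

For (ii) let $q=2-1/\omega$. The number of $t$ with $N\le t^\omega<2N$ is of order $N^{1/\omega}$. So (3) is equivalent to the finiteness of $\sum_NN^{-q}\Phi(N)$, where $N$ runs over the powers of two.

If $\omega\le2/3$, then $q\le1/2$ and this sum is infinite. Otherwise insert (4) and, for each $k$, split the sum over $N$ at $1/p_k$. Both bounds give a term of order $p_k^q$ when $1/2<q<1$, and of order $p_k\log(e/p_k)$ when $q=1$. □

The next bound allows the summands to depend on the past and to vary slowly. This lets us handle parameter-dependent noise without a union bound over parameters, which would lose the exact condition.

**Proposition 3.3.** *Let $f_u$, $t\le u<t+N$, be $\mathcal F_t$-measurable random functions on $\mathcal X$ with $\int f_u\,d\mu_X=0$, $\|f_u\|\le1$ and $\|f_{u+1}-f_u\|\le1/N$. Then*
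$$E\Big[\chi(\sigma_1\le t)\max_{t\le v<t+N}\Big|\sum_{u=t}^vf_u(X_u)\Big|\Big]\le C\,\Phi(N),$$
*where $C$ depends only on $m$ and $\bar\tau$.*

*Proof.* Extend $(f_u)$ by repeating its last term. Let $J$ be the first index with $\sigma_J\ge t+m$. It is a stopping time for $(\mathcal K_j)$, and $\mathcal F_t\subset\mathcal K_J$. For $j\ge J$ put
$$U_j=\sum_{\sigma_j\le u<\sigma_{j+1}}f_{\sigma_j}(X_u),\qquad\text{so that } |U_j|\le\tau_j .$$

By (R1) and (R3), $U_{J+l}$ has conditional mean zero given $\mathcal K_{J+l}$ and is $\mathcal K_{J+l+2}$-measurable. The terms with even $l$ are therefore martingale differences, and so are those with odd $l$. The lengths $\tau_J,\tau_{J+1},\dots$ are independent copies of $\tau_1$. Davis's inequality gives
$$E\max_{l<N}|U_J+\dots+U_{J+l}|\le C\Phi(N).$$

Each sum in the statement differs from one of these sums, or from zero, by at most
$$\min(\sigma_J-t,N)+\max_{l<N}\tau_{J+l}+\frac1N\sum_{l<N}\tau_{J+l}\min(\tau_{J+l},N).$$
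The three terms account for the initial segment, the last incomplete cycle, and the replacement of $f_u$ by $f_{\sigma_j}$ on complete cycles.

The second term has mean at most $\Phi(N)$. The third has mean $E[\tau_1\min(\tau_1,N)]\le2\sum_k\min(k,N)p_k$. For the first, summing over the last regeneration before $t+m$ gives
$$P(\sigma_1\le t,\ \sigma_J=t+m+k)\le\sum_{u<t+m}P(\tau_1=t+m+k-u)\le p_k\qquad(k\geq1).$$
Its contribution is thus at most $m+\sum_k\min(k,N)p_k$. Now apply Proposition 3.2(i). □

## 4. Main Results

We begin with a general recursion in $\mathbb R^n$,
$$\theta_{t+1}=\theta_t+\lambda_t\big(h(\theta_t,X_t)+\xi_t\big)+e_t,\tag{5}$$
where $h$ is measurable and $\xi_t,e_t$ are $\mathcal F_{t+1}$-measurable. Let $\bar h(\theta)=\int h(\theta,x)\,d\mu_X(x)$.

**Theorem 4.1.** *Let $\omega$ be admissible. Suppose that for some $L,\kappa>0$:*

1. *$\|h(0,x)\|\le L$ and $h(\cdot,x)$ is $L$-Lipschitz for every $x$;*
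2. *$E[\xi_t\mid\mathcal F_t]=0$ and $E[\|\xi_t\|^2\mid\mathcal F_t]\le L^2(1+\|\theta_t\|)^2$;*
3. *$\sum_t\|e_t\|/(1+\|\theta_t\|)<\infty$ w.p.1;*
4. *$\Gamma\theta=\theta+\kappa\bar h(\theta)$ is a non-expansion for some norm $|\cdot|$.*

*If $\bar h$ has a zero, then $\theta_t$ converges w.p.1 to a possibly random zero of $\bar h$. Otherwise $(\theta_t)$ is unbounded w.p.1.*

*Proof.* **Step 1: tracking.** For later use, in this step we let $h=h_t$ depend on time. We require condition 1 for each $t$, and
$$\|h_{t+1}(\theta,x)-h_t(\theta,x)\|\le L\lambda_t(1+\|\theta\|).\tag{6}$$

Define blocks $[t_k,t_{k+1})$ by $t_1=1$, $N_k=\ell_{t_k}$ and $t_{k+1}=t_k+N_k$. We have $N_k\le t_k$. On block $k$, $\lambda_t\asymp1/N_k$ and the $\lambda_t$ sum to at most 2. By (3),
$$\sum_k\Phi(N_k)/N_k<\infty.\tag{7}$$

Fix $k$ and put $B_k=1+\|\theta_{t_k}\|$. Define the $\mathcal F_{t_k}$-measurable orbit $y=y^{(k)}$ by
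$$y_{t_k}=\theta_{t_k},\qquad y_{t+1}=y_t+\lambda_t\bar h_t(y_t)\quad(t\ge t_k).$$
With $K=e^{2L}$, on the block we have $1+\|y_t\|\le KB_k$ and $\|y_{t+1}-y_t\|\le CB_k/N_k$. With $v$ ranging over the block, set
$$\begin{aligned}
\epsilon_k'&=B_k^{-1}\max_v\Big\|\sum_{t=t_k}^v\lambda_t\big(h_t(y_t,X_t)-\bar h_t(y_t)\big)\Big\|,\\
\epsilon_k''&=B_k^{-1}\max_v\Big\|\sum_{t=t_k}^v\lambda_t\xi_t\,\chi\big(1+\|\theta_t\|\le(K+1)B_k\big)\Big\|,\\
\epsilon_k&=\epsilon_k'+\epsilon_k''+\sum_{t_k\le t<t_{k+1}}\frac{\|e_t\|}{1+\|\theta_t\|}.
\end{aligned}$$

For a large constant $C$, each coordinate of $N_k\lambda_t\big(h_t(y_t,\cdot)-\bar h_t(y_t)\big)/(CB_k)$ satisfies the hypotheses of Proposition 3.3. This follows from the bounds on $y$, from (6), and from $N_k|\lambda_{t+1}-\lambda_t|\le2/N_k$. Hence
$$E[\chi(\sigma_1\le t_k)\,\epsilon_k']\le C\Phi(N_k)/N_k.$$
Doob's inequality gives $E\epsilon_k''\le CN_k^{-1/2}\le C\Phi(N_k)/N_k$. Since $\sigma_1$ is finite, (7) and condition 3 imply $\sum_k\epsilon_k<\infty$ w.p.1.

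Put $\delta_k=K(K+1)\epsilon_k$, and take $k$ so large that $\delta_k\le1$. Suppose that $\|\theta_t-y_t\|\le B_k$ for $t_k\le t\le v$. The indicators in $\epsilon_k''$ then equal one up to time $v$. For every $w\in[t_k,v]$,
$$\|\theta_{w+1}-y_{w+1}\|\le(K+1)B_k\epsilon_k+L\sum_{t=t_k}^w\lambda_t\|\theta_t-y_t\|.$$
Gronwall's inequality gives $\|\theta_{v+1}-y_{v+1}\|\le\delta_kB_k\le B_k$. By induction on $v$, w.p.1 and for all large $k$,
$$\max_{t_k\le t\le t_{k+1}}\|\theta_t-y^{(k)}_t\|\le\delta_kB_k,\qquad\text{where }\sum_k\delta_k<\infty.\tag{8}$$

**Step 2: convergence.** Fix a sample path satisfying (8), and consider only $k$ so large that also $\lambda_{t_k}\le\kappa/2$. Each step of $y^{(k)}$ is then the non-expansion
$$y\mapsto(1-\lambda_t/\kappa)y+(\lambda_t/\kappa)\Gamma y,$$
which fixes the zeros of $\bar h$. If $\theta^\circ$ is a zero, (8) gives
$$1+|\theta_{t_{k+1}}-\theta^\circ|\le(1+C\delta_k)\big(1+|\theta_{t_k}-\theta^\circ|\big),$$
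so $\sup_kB_k<\infty$. Both assertions therefore follow if we show that $\sup_kB_k<\infty$ forces convergence to a zero.

By non-expansion and (8), $|y_t^{(j+1)}-y_t^{(j)}|\le C\delta_jB_j$ for all $t\ge t_{j+1}$. Consequently
$$\sup_{t\ge t_k}|\theta_t-y_t^{(k)}|\le C\sum_{j\ge k}\delta_jB_j\longrightarrow0\qquad(k\to\infty).\tag{9}$$

In particular $y^{(k)}$ is bounded. By Ishikawa's theorem each of its cluster points is a zero of $\bar h$. The distance from $y_t^{(k)}$ to a zero is nonincreasing, so $y^{(k)}$ converges to a zero. By (9), $(\theta_t)$ is Cauchy, and its limit belongs to the closed set of zeros. □

We now return to the update (1), under the following assumptions.

**Assumption A1.** $(\mathcal X,\mathcal A,P,r,\gamma)$ is an MDP with $\mathcal X$ standard Borel, $\mathcal A$ finite, $r$ bounded and measurable, and $0\le\gamma\le1$.

**Assumption A2.** Let $\mathcal F_t$ be the history up to and including $X_t$. Given $\mathcal F_t$, $A_t\sim\pi(\cdot\mid X_t)$ for a fixed policy $\pi$. Given $\mathcal F_t$ and $A_t$, $X_{t+1}\sim P(\cdot\mid X_t,A_t)$, and $R_t$ has mean $r(X_t,A_t)$ and uniformly bounded variance. The resulting state kernel $P_\pi$ is positive Harris.

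For a function $f$ on $\mathcal X\times\mathcal A$, write $\bar f=\int f\,d\mu$, where $\mu(dx,a)=\mu_X(dx)\pi(a\mid x)$.

**Assumption A3.** Each $F_\theta$ is bounded and measurable, and $\|F_\theta-F_{\theta'}\|\le\Lambda\|\theta-\theta'\|$ with $\gamma\Lambda\le1$.

**Assumption A4.** The learning rates are given by (2). The functions $s_i,c_i$ are bounded, measurable and nonnegative, with $\bar s_i,\bar c_i>0$.

Put $V_\theta=\max_bF_\theta(\cdot,b)$, and define $T:\mathbb R^n\to\mathbb R^n$ by
$$(T\theta)_i=\frac1{\bar s_i}\int s_i(x,a)\Big\{r(x,a)+\gamma\int V_\theta(y)\,P(dy\mid x,a)\Big\}\,d\mu(x,a).$$
This is the operator $\mathcal{PH}F$ of Szepesvári and Smart, with the sampling of actions included in the smoothing weights. If $\theta^*=T\theta^*$, then $F_{\theta^*}$ is a fixed point of their operator $\mathcal{GH}=F\mathcal{PH}$.

**Theorem 4.2.** *Fix a positive Harris kernel $P_\pi$ and $\omega\in(1/2,1]$.*

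*(a) Let $\omega$ be admissible and let A1–A4 hold. If $T$ has a fixed point, then w.p.1 the iterates (1) converge to a possibly random fixed point $\theta^*$, and $F_{\theta_t}\to F_{\theta^*}$ uniformly. If $T$ has none, the iterates are unbounded w.p.1.*

*(b) Let $\omega$ be inadmissible. Then there is an instance of A1–A4 with state kernel $P_\pi$ in which $T$ has a fixed point but the iterates are unbounded w.p.1. It has $\gamma=1$, two actions, bounded rewards, $c_i=\chi(s_i>0)$, and a linear interpolative non-expansion $F$.*

*(c) If $\gamma\Lambda<1$ and $\omega=1$, then (a) holds without admissibility.*

Part (c) is essentially the original theorem. We include it to cover both regimes in one statement.

*Proof of (a).* Write (1) as $\theta_{t+1,i}=\theta_{ti}+\alpha_{ti}\Delta_{ti}$. It has the form (5) with
$$\begin{aligned}
h_i(\theta,x)&=\bar c_i^{\,-\omega}\sum_a\pi(a\mid x)s_i(x,a)\Big\{r(x,a)+\gamma\int V_\theta\,dP(\cdot\mid x,a)-\theta_i\Big\},\\
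\xi_{ti}&=\bar c_i^{\,-\omega}\Delta_{ti}-h_i(\theta_t,X_t),\\
e_{ti}&=\big(\alpha_{ti}-(\bar c_it)^{-\omega}\big)\Delta_{ti}.
\end{aligned}$$
Conditions 1 and 2 of Theorem 4.1 follow directly from A1–A4.

Next, $\bar h_i(\theta)=g_i\big((T\theta)_i-\theta_i\big)$, where $g_i=\bar s_i\bar c_i^{\,-\omega}>0$. With $\kappa=1/\max_ig_i$, the coordinate $(\Gamma\theta)_i$ is a fixed convex combination of $\theta_i$ and $(T\theta)_i$. By A3, $T$ is a sup-norm non-expansion, and hence so is $\Gamma$. This is condition 4.

For condition 3, consider the $\mathcal F_t$-measurable variable
$$Z_{ti}=1+\Big|\sum_{u<t}\big(c_i(X_u,A_u)-\bar c_i\big)\Big|.$$
Since $n_{ti}/t\to\bar c_i$, eventually $|e_{ti}|\le Ct^{-1-\omega}Z_{ti}|\Delta_{ti}|$.

The sum in $Z_{ti}$ is a martingale with bounded increments plus a sum of a bounded centered function of $X_u$. Proposition 3.3, applied at a fixed time $t_0$, therefore gives
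$$E[\chi(\sigma_1\le t_0)Z_{ti}]\le C\big(t_0+\Phi(t)\big).$$
Subadditivity gives $\Phi(t)/t\le2\Phi(\ell_t)/\ell_t$, so $\sum_tt^{-1-\omega}\Phi(t)<\infty$ by (3). Letting $t_0\to\infty$, we obtain $\sum_tt^{-1-\omega}Z_{ti}<\infty$ w.p.1.

Finally, $E[|\Delta_{ti}|\mid\mathcal F_t]\le C(1+\|\theta_t\|)$. A nonnegative adapted series converges w.p.1 on the event where its series of conditional means converges. Condition 3 follows, and Theorem 4.1 proves (a).

*Proof of (b).* Let the actions be $\pm1$, chosen by a fair coin, and let both have transition kernel $P_\pi$. Take $\gamma=1$ and one parameter for each action, with
$$F_\theta(x,a)=\theta_a,\qquad s_i(x,a)=c_i(x,a)=\chi(a=i).$$
The reward is $R_t=A_tf_t$, where $f_t$ is chosen as follows.

- *Case 1, $\omega\le2/3$:* the $f_t$ are fair signs, independent of each other and of the states and actions.
- *Case 2, $\omega>2/3$:* $f_t=\chi(X_t\in D)-\mu_X(D)$.

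In both cases $T\theta=(\max_a\theta_a)\mathbf 1$, so every constant vector is a fixed point. Let $\mathcal E$ be the event that the iterates are bounded, and suppose $P(\mathcal E)>0$. Pathwise claims below hold almost everywhere on $\mathcal E$, with random constants.

**Step 1: the gap between the actions is summable.** Let $u_t$ be the mean of the two parameters, and write the parameter of action $a$ as $u_t+ad_t$. Put $\beta_t=2^{\omega-1}\lambda_t$. Since $n_{ti}=t/2+O(\sqrt t\log t)$, the differences $\alpha_{ti}-2\beta_t$ are absolutely summable. Thus, up to absolutely summable terms,
$$\begin{aligned}
u_{t+1}-u_t&=\beta_t|d_t|+\beta_tA_t(f_t-d_t),\\
d_{t+1}-d_t&=\beta_tf_t+\beta_t(A_t|d_t|-d_t).
\end{aligned}$$

The martingale $\sum\beta_tA_t(f_t-d_t)$ converges, because its predictable quadratic variation is finite on $\mathcal E$. As $u_t$ is bounded, the first equation forces $\sum\beta_t|d_t|<\infty$. The second then shows that $\beta_tf_t-(d_{t+1}-d_t)$ is absolutely summable. Since $1/\beta_t$ has bounded increments,
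$$f_t=\frac{d_{t+1}}{\beta_{t+1}}-\frac{d_t}{\beta_t}+w_t,\qquad\text{with }\sum_t\lambda_t\big(|d_t|+|w_t|\big)<\infty.\tag{10}$$

**Step 2: passing to independent variables.** In Case 1 redefine $\sigma_j=j$. Let $U_j$ be the sum of $f_t$ over $[\sigma_j,\sigma_{j+1})$, and put $j'=j+\ell_j$. By (10),
$$\Big|\sum_{j\le l<j'}U_l\Big|\le\frac{|d_{\sigma_j}|}{\beta_{\sigma_j}}+\frac{|d_{\sigma_{j'}}|}{\beta_{\sigma_{j'}}}+\sum_{\sigma_j\le t<\sigma_{j'}}|w_t|.$$

Multiply by $\lambda_j^2$ and sum over $j$. We have $\sigma_j\asymp j\asymp j'$, and $j\mapsto j'$ is injective. So the first two terms contribute at most $C\sum_t\lambda_t|d_t|$.

In the last term, a time $t\in[\sigma_l,\sigma_{l+1})$ occurs for at most $\ell_l$ indices $j$, all in $[l/2,l]$. Its total weight is at most $C\ell_l\lambda_l^2\le C\lambda_t$. Therefore
$$\sum_j\lambda_j^2\Big|\sum_{j\le l<j'}U_l\Big|<\infty.\tag{11}$$

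In Case 1 put $Y_l=U_l$. In Case 2 put $Y_l=\tau_l-\bar\tau$, so that by (R3)
$$U_l=(G_l-EG_l)-\mu_X(D)Y_l .$$
The $G_l$ are identically distributed, 1-dependent and square integrable. Their contribution to (11) has mean at most $C\sum_jj^{-3\omega/2}$, which is finite in Case 2. Hence in both cases (11) holds with $Y_l$ in place of $U_l$. The $Y_l$ are i.i.d., centered and bounded below.

**Step 3: passing to expectations.** Let $H_j$ be the negative part of $\ell_j^{-1}\sum_{j\le l<j'}Y_l$. The $H_j$ are uniformly bounded, and $\sum_j\lambda_jH_j<\infty$ on $\mathcal E$.

Group this series according to the blocks $[t_k,t_{k+1})$ of Theorem 4.1. The group sums are uniformly bounded, and the $k$th depends only on the $Y_l$ with $t_k\le l<t_{k+2}$. So the even groups are independent, and so are the odd groups.

A series of independent, nonnegative, uniformly bounded variables converges with positive probability only if their means are summable. Thus $\sum_j\lambda_jEH_j<\infty$. The negative part of a centered variable carries half its absolute mean, so
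$$\sum_j\lambda_j^2\,E|Y_1+\dots+Y_{\ell_j}|<\infty .$$

By the Marcinkiewicz–Zygmund inequality, $\sum_j\lambda_j^2E(Y_1^2+\dots+Y_{\ell_j}^2)^{1/2}<\infty$. In Case 1 this says $\sum_jj^{-3\omega/2}<\infty$, which is false. In Case 2 the bound
$$\Phi(N)\le E(Y_1^2+\dots+Y_N^2)^{1/2}+\bar\tau\sqrt N$$
gives (3), contradicting inadmissibility. Hence $P(\mathcal E)=0$.

*Proof of (c).* As in Szepesvári and Littman (1999), we evaluate the noise at the unique fixed point $\theta^\circ$. Put
$$\beta_{ti}=\alpha_{ti}s_i(X_t,A_t),\qquad \zeta_{ti}=R_t+\gamma V_{\theta^\circ}(X_{t+1})-\theta_i^\circ.$$
The strong laws for the chain and for martingales give $M_{ti}:=\sum_{u<t}s_i(X_u,A_u)\zeta_{ui}=o(t)$. Hence $W_{ti}=\alpha_{t-1,i}M_{ti}$ tends to zero, and $W_{t+1,i}-W_{ti}=\beta_{ti}\zeta_{ti}+o(1/t)$.

For $z_t=\theta_t-\theta^\circ-W_t$ and large $t$, it follows that
$$|z_{t+1,i}|\le(1-\beta_{ti})|z_{ti}|+\beta_{ti}\gamma\Lambda\|z_t\|+o(1/t).$$
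In particular $\max_{t\le u\le2t}\|z_u\|\le\|z_t\|+o(1)$. By the strong law there is $\eta>0$ such that eventually $\sum_{t\le u<2t}\beta_{ui}\ge\eta$ for all $i$. Therefore
$$\|z_{2t}\|\le\big(1-(1-\gamma\Lambda)(1-e^{-\eta})\big)\|z_t\|+o(1),$$
and $z_t\to0$. □

The range $\gamma\Lambda\le1$ cannot be enlarged. Take $n=1$, $s_1=c_1=1$ and $R_t=1$, and let $F_\theta=\Lambda\theta$ at all visited states. If $\gamma\Lambda>1$, then $T$ has a fixed point, but the iterates started at zero tend to infinity.

## 5. Extensions

We apply the results to two undiscounted criteria. In this section $T_\gamma$ denotes the operator with discount $\gamma$, and $\vartheta_\gamma$ is its fixed point for $\gamma<1$.

### 5.1. Average Reward

Here the relevant equation is
$$T_1\theta=\theta+\rho\mathbf 1,\tag{12}$$
whose solutions need not be unique even up to additive constants. Let $\psi(\theta)$ be the mean of the components of $\theta$. Following the relative value iteration idea of Abounadi et al. (2001), replace $R_t$ in (1) by $R_t-\psi(\theta_t)$.

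**Proposition 5.1.** *Assume A1–A4 with $\gamma=\Lambda=\omega=1$ and $c_i=s_i$. Suppose that $E[\tau_1\log\tau_1]<\infty$ and that $F_{\theta+z\mathbf 1}=F_\theta+z$ for all real $z$.*

*(i) If (12) is solvable, then w.p.1 the modified iterates converge to a solution, and $\psi(\theta_t)\to\rho$.*

*(ii) Equation (12) is solvable if $F_\theta=\sum_i\theta_i\phi_i$, where $\phi_i\ge0$, $\sum_i\phi_i=1$, $\bar\phi_i>0$, and $s_i>0$ wherever $\phi_i>0$.*

*(iii) Let (12) be solvable. Suppose that a bounded measurable $Q^*$ and a number $\rho^*$ satisfy $Q^*+\rho^*=r+P\max_bQ^*(\cdot,b)$. Then*
$$|\rho-\rho^*|\le\|F_{\tilde\theta}-Q^*\|,\qquad\text{where }\tilde\theta_i=\bar s_i^{\,-1}\int s_iQ^*\,d\mu.$$

Part (ii) covers barycentric and multilinear interpolation. No recurrence assumption is made on any policy other than the sampling policy.

*Proof.* (i) Let $v=\theta-\theta'$ and $\operatorname{sp}v=\max_iv_i-\min_iv_i$. Shifting $\theta'$ by the midrange of $v$ and using non-expansion gives
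$$\min_jv_j\le(T_1\theta-T_1\theta')_i\le\max_jv_j.\tag{13}$$

The reduction in Theorem 4.2(a) applies with the added Lipschitz term. Here $g_i=1$, and with $\kappa=1$ we get $\Gamma\theta=T_1\theta-\psi(\theta)\mathbf 1$. By (13), both $\operatorname{sp}(\Gamma\theta-\Gamma\theta')$ and $|\psi(\Gamma\theta-\Gamma\theta')|$ are at most $\operatorname{sp}v$. So $\Gamma$ is a non-expansion for the norm $\max\{\operatorname{sp}v,|\psi(v)|\}$.

The fixed points of $\Gamma$ are the solutions of (12) with $\psi(\theta)=\rho$, and any solution can be shifted to satisfy this. Theorem 4.1 applies.

(ii) For the stationary chain define the stochastic matrix
$$M_{ij}=E[s_i(X_1,A_1)\phi_j(X_2,A_2)]/\bar s_i.$$
Let $I$ be a nonempty closed set of indices, and let $B=\bigcup_{i\in I}\{\phi_i>0\}$. From $B$ the state–action chain almost surely moves to a pair at which every $\phi_j$, $j\notin I$, vanishes. That pair again lies in $B$. Since $\mu(B)>0$, with positive probability these $\phi_j$ vanish at all times $t\ge2$. By the strong law and $\bar\phi_j>0$, there is no such $j$. Hence $M$ is irreducible.

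A maximum over actions is at least a $\pi$-average, and $(1-\gamma)\|\vartheta_\gamma\|\le\|r\|$. Thus $\vartheta_\gamma\ge M\vartheta_\gamma-2\|r\|\mathbf 1$. Write $\vartheta_\gamma=v_\gamma+z_\gamma\mathbf 1$, where the smallest entry of $v_\gamma$ is zero. Then $Mv_\gamma\le v_\gamma+2\|r\|\mathbf 1$. Following paths of $M$ from that zero entry bounds $v_\gamma$ uniformly in $\gamma$. Now let $\gamma\uparrow1$ along a subsequence in
$$T_\gamma v_\gamma=v_\gamma+(1-\gamma)z_\gamma\mathbf 1.$$

(iii) Apply (13) with $\theta'$ a solution of (12), at indices where $v$ is largest and smallest. For every $\theta$, this places $\rho$ between the smallest and largest entries of $T_1\theta-\theta$. In particular $\rho$ is unique. The claim follows from $\|T_1\tilde\theta-\tilde\theta-\rho^*\mathbf 1\|\le\|F_{\tilde\theta}-Q^*\|$. □

### 5.2. Total Reward

With nonnegative rewards, the desired solution is the least nonnegative one. A slowly vanishing discount selects it, in the spirit of the anchoring method of Halpern (1967).

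**Proposition 5.2.** *Assume A1–A4 with $\Lambda=1$ and $\omega$ admissible. Let $r\ge0$, and let $F$ be monotone with $F_0=0$. Suppose that $\theta^\circ=\lim_kT_1^k0$ is finite. If $\gamma$ in (1) is replaced by $\gamma_t=1-1/\log(t+2)$, then $\theta_t\to\theta^\circ$ w.p.1.*

*Proof.* The vectors $T_\gamma^k0$ are continuous in $\gamma$ and nondecreasing in both $k$ and $\gamma$. Hence $\vartheta_\gamma\uparrow\theta^\circ$ as $\gamma\uparrow1$. In particular $\sum_t\|\vartheta_{\gamma_{t+1}}-\vartheta_{\gamma_t}\|<\infty$.

The reduction in Theorem 4.2(a) now yields a time-dependent $h_t$. It satisfies (6), since $\gamma_{t+1}-\gamma_t=O(1/t)$. So (8) holds. For large $t$ the noiseless orbits satisfy
$$\|y_{t+1}-\vartheta_{\gamma_t}\|\le\big(1-\lambda_t(1-\gamma_t)\min_ig_i\big)\|y_t-\vartheta_{\gamma_t}\|.$$

Thus $z_k=\|\theta_{t_k}-\vartheta_{\gamma_{t_k}}\|$ eventually obeys
$$z_{k+1}\le e^{-\eta_k}z_k+\delta_k'(1+z_k),\qquad\sum_k\delta_k'<\infty,$$
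where $\eta_k$ is the sum of $\lambda_t(1-\gamma_t)\min_ig_i$ over block $k$. This shows that $(z_k)$ is bounded. Since $\sum_k\eta_k=\infty$, it then gives $z_k\to0$. The same estimate without the factor $e^{-\eta_k}$ controls the times inside each block. □

For example, take a finite MDP sampled with restarts so that all state–action pairs recur. Let $F$ be the lookup table, set to zero at terminal states and on the restart action. For every $\omega\in(2/3,1]$, the iterates converge to the optimal total reward Q-function whenever it is finite. This includes maximal reachability probabilities in MDPs with arbitrary end components.

## 6. Related Work

The use of non-expansive approximators goes back to Gordon (1995) and Tsitsiklis and Van Roy (1996). Later work on continuous states includes rates for nearest neighbors (Shah & Xie, 2018; Zhao & Lai, 2023) and near optimality of quantization (Kara et al., 2023). Wang (2026a; 2026b) treats kernel-smoothed and infinite-dimensional non-expansive schemes for uniformly ergodic chains. These results rely on discounting.

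For undiscounted lookup tables, Tsitsiklis (1994) and Yu and Bertsekas (2013) treat shortest path problems with a unique solution. Chang and Bansal (2026) treat reachability in MDPs free of end components, through a weighted-norm contraction.

For average rewards, Wan et al. (2024) prove convergence to the solution set in finite weakly communicating MDPs. Yu et al. (2024) obtain a single limit under further conditions on learning rates and update frequencies. Their tabular results allow update schedules that do not come from a fixed policy. Kara and Yüksel (2023) study quantized average cost Q-learning under ergodicity conditions on the controlled kernel.

The closest work concerns stochastic approximation of non-expansions, studied by Abounadi et al. (2002). Bravo and Cominetti (2024) prove convergence to a point in any finite-dimensional norm for martingale noise, with $\omega>2/3$ when the variance is bounded. Blaser and Zhang (2024) allow Markov noise from a finite chain, with $\omega>4/5$. Both papers also bound the residual at finite times, which we do not.

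The idea of reducing the noise to summable perturbations of a deterministic iteration is taken from Bravo and Cominetti. The block comparison comes from the ODE method (Borkar, 2008), and Step 2 of Theorem 4.1 is standard. Our divergent instance uses the overestimation effect described by Thrun and Schwartz (1993).

Theorem 4.1 closes the gap between $4/5$ and $2/3$ for finite chains and extends to general Harris chains. Theorem 4.2(b) shows that its condition is exact for each chain separately. We know of no earlier necessary and sufficient condition of this kind for non-expansive iterations.

## 7. Conclusions

Interpolation-based Q-learning does not need discounting, but without it the Robbins–Monro conditions and positive Harris recurrence no longer suffice. The exact requirement is $\omega>2/3$ together with finite Rényi entropy of order $2-1/\omega$ for the waiting time to regeneration. Under this requirement the algorithm converges precisely when its Bellman-type equation is solvable. We have kept the assumption of a fixed sampling policy, and we give no rate of convergence to the limit.
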